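# Simultaneous model selection for Poisson processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birgé's model selection theorem bounds the global Hellinger error of an estimator of the mean measure of a Poisson process. We show that a single estimator can satisfy the corresponding bound for every member of a countable family of images of this measure. These may be restrictions to windows, marginals, blurred versions, or images by arbitrary sub-Markov kernels. Each image is estimated as if its own best model had been used, and only the approximation error visible in that image is charged. The price is an additive weight for the kernel, which cannot be avoided in general. The identity kernel gives back Birgé's theorem with a smaller approximation term. The proof combines an aggregation method for candidates living on different spaces with a dimension bound for the image of a linear model.

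## 1. Introduction

An estimated intensity is seldom used only as a whole. One looks at it in a region, integrates out some coordinates, or displays it at a lower resolution. A global risk bound charges each of these uses with the error made on the entire space, however simple the part of interest may be. We construct here one estimator which adapts to all of them at once. No assumption is made on the mean measure, apart from finiteness, or on the way the different views of it overlap. The result is theoretical: we neither optimize constants nor claim that the estimator can be computed efficiently.

### 1.1. Poisson processes and kernels

Let $\mathcal Q_+(\mathcal X)$ be the set of finite positive measures on a measurable space $\mathcal X$. We write $\nu(f)=\int f\,d\nu$ and $\|\nu\|=\nu(\mathcal X)$. We observe a Poisson process $\boldsymbol X$ with unknown mean measure $\mu\in\mathcal Q_+(\mathcal X)$. For bounded measurable $\phi\ge0$,
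$$
\mathbb E\Big[\prod_{x\in\boldsymbol X}\phi(x)\Big]=\exp[\mu(\phi-1)].\tag{1.1}
$$
Giving the points independent uniform labels in $\{1,\dots,T\}$ splits $\boldsymbol X$ into $T$ independent Poisson processes with mean measure $\mu/T$.

We fix a $\sigma$-finite measure $\lambda$ on $\mathcal X$, set $\mu_t=t\cdot\lambda$, and denote by $\mathcal Q_\lambda$ the set of finite positive measures of this form. The Lebesgue decomposition of $\mu$ is always written $\mu=\mu_s+\mu^\perp$.

A *kernel* $K$ from $\mathcal X$ to a measurable space $\mathcal Y$ is a measurable family of positive measures $K(x,\cdot)$ on $\mathcal Y$ with mass at most one. It acts on functions by $Kg(x)=\int g(y)K(x,dy)$ and on measures by $(K\nu)(g)=\nu(Kg)$. If each point of $\boldsymbol X$ is independently moved or deleted according to $K$, the result is a Poisson process with mean measure $K\mu$. Restriction to a measurable set (a *window*), projection on some coordinates and convolution with a probability are all kernels.

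### 1.2. The loss functions

As in Birgé [6], we use the distance $H$ given by
$$
H^2(\nu,\nu')=\frac12\int\big(\sqrt{d\nu}-\sqrt{d\nu'}\big)^2 .
$$
The following facts are standard. The function $H^2$ is convex and homogeneous of degree one. It does not increase when a kernel is applied to both measures, and it is the supremum of its values over finite partitions. Moreover,
$$
2H^2(\nu,\nu')\le\|\nu\|+\|\nu'\|,\qquad 2H^2(\nu+\nu',\nu)\le\|\nu'\|.\tag{1.2}
$$
Each kernel defines a loss $H^2(K\mu,K\hat\mu)$, which we write $H_A^2(\mu,\hat\mu)$ when $K$ is the restriction to $A$. The letter $C$ denotes constants that may change from line to line. They are universal unless arguments are displayed.

### 1.3. Model selection for several losses

Let $\{\overline S_m,\ m\in\mathcal M\}$ be a countable family of linear subspaces of $\mathbb L_2(\lambda)$ with finite dimensions $D_m\ge1$. Let $\Delta_m\ge0$ satisfy $\sum_m e^{-\Delta_m}\le\Sigma$. Theorem 1 of [6] provides an estimator such that, for $q\ge1$,
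$$
\mathbb E[H^q(\mu,\hat\mu)]\le C(q)[1+\Sigma]\Big[\sqrt{\|\mu^\perp\|}+\inf_m\Big\{\inf_{t\in\overline S_m}\|\sqrt s-t\|_2+\sqrt{D_m\vee\Delta_m}\Big\}\Big]^q.\tag{1.3}
$$
Adding $\log(\Sigma\vee1)$ to the weights reduces matters to $\Sigma=1$. Our main result, proved in Section 3.3, is the following.

**Theorem 1.** *Let $\{\overline S_m,\ m\in\mathcal M\}$ be as above, and let $\{K_j,\ j\in\mathcal J\}$ be a countable family of kernels from $\mathcal X$ to arbitrary measurable spaces. Choose weights with*
$$
\sum_{m\in\mathcal M}e^{-\Delta_m}\le1,\qquad\sum_{j\in\mathcal J}e^{-\Gamma_j}\le1 .
$$
*There is an estimator $\hat\mu(\boldsymbol X)\in\mathcal Q_\lambda$ with the following property. For every $\mu\in\mathcal Q_+(\mathcal X)$ and $\xi>0$, with probability at least $1-e^{-\xi}$, simultaneously for all $j\in\mathcal J$,*
$$
H^2(K_j\mu,K_j\hat\mu)\le C\Big[\|K_j\mu^\perp\|+\inf_{m}\Big\{\inf_{t\in\overline S_m}H^2(K_j\mu_s,K_j\mu_{t^2})+D_m+\Delta_m\Big\}+\Gamma_j+\xi\Big].\tag{1.4}
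$$

Both infima are taken separately for each kernel, although $\hat\mu$ does not depend on $j$. For a window $A$ with weight $\Gamma_A$, the theorem gives
$$
H_A^2(\mu,\hat\mu)\le C\,[\mathcal R(A)+\Gamma_A+\xi],\tag{1.5}
$$
where
$$
\mathcal R(A)=\mu^\perp(A)+\inf_m\Big\{\inf_{t\in\overline S_m}\int_A\big(\sqrt s-|t|\big)^2d\lambda+D_m+\Delta_m\Big\}.
$$
The behaviour of $\mu$ outside $A$ has no effect on this bound.

Taking $A=\mathcal X$ with a bounded weight and integrating in $\xi$ yields (1.3), since $\big|\sqrt s-|t|\big|\le|\sqrt s-t|$. The bound is sharper even in this case. For instance, if $s(x)=n\cos^2(2\pi x)$ on $[0,1]$ and the model is spanned by $\cos(2\pi x)$, the squared approximation error is $n/2$ in (1.3) and zero in (1.5).

### 1.4. A short review of earlier work

Model selection for Poisson processes was studied by Reynaud-Bouret [15] for the $\mathbb L_2$-loss and by Birgé [6] for $H$. The latter approach was extended to selection among estimators by Baraud [2] and to covariates by Sart [16]. Baraud and Romon [4] treat corrupted processes by randomized estimators. These works, like the theory of $\rho$-estimators [3], control one global loss. Section 2.1 shows that no procedure which returns an element of the models can satisfy (1.4) in general.

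The control of several losses by one estimator has been studied in more specific settings. Examples are spatial adaptation (Lepski, Mammen and Spokoiny [14]), the plug-in property (Bickel and Ritov [5]) and the conflict between local and global risks (Cai, Low and Zhao [9]). In prediction, the analogue of a family of windows is multi-group learning, see Tosh and Hsu [18]. We know of no earlier Hellinger oracle inequality holding simultaneously for arbitrary kernels.

Our aggregation step uses a known scheme: put exponential weights on the objectives, solve a minimax problem at each round, and average the outputs. See Lee, Noarov, Pai and Roth [13] for the online version. The closest statistical results concern total variation. Bousquet, Kane and Moran [7] look for a distribution which is nearly as close as the truth to every candidate, and recent developments are in [1, 12], the first of which uses multiplicative weights. Here the candidates live on different spaces, and the remainder must be free of the expected number of points.

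For dimension bounds, the closest result is due to Compton, Lugosi, Mourtada, Qian and Zhivotovskiy [10]. They show that the local Hellinger entropy of the mixtures of $D$ densities is $O(D)$. Their argument uses convexity, and the convex hull of $\{t^2,\ t\in\overline S_m\}$ may have dimension $D_m(D_m+1)/2$. VC arguments as in [3] cost a logarithm of the sample size. We avoid both losses by combining three classical ideas: infinitely divisible random linear forms (Bretagnolle and Dacunha-Castelle [8]), Dudley's random separation argument [11], and Warren's count of sign patterns [19].

### 1.5. Plan of the paper

Section 2 describes two obstructions. Section 3 builds the estimator from two auxiliary theorems, and Section 4 gives applications. The auxiliary theorems are proved in Sections 5 and 6.

## 2. Two obstructions

### 2.1. Estimators with values in the models

Let $\mathcal X=\{1,2\}$ with the counting measure. Take the constant functions as the only model, the two singletons as windows, and $\mu=n\delta_1$. The approximation error vanishes on each window, so Theorem 1 bounds both risks by a universal constant. On the other hand, the two losses of a constant intensity $a^2$, $a\ge0$, add up to
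$$
\tfrac12(\sqrt n-a)^2+\tfrac12a^2\ge n/4 .
$$
The estimator must therefore be allowed to leave the models, and even their linear span. For disjoint windows one can paste separate estimators together. This is no longer possible for overlapping windows or for marginals.

### 2.2. A lower bound

The weights $\Gamma_j$ are needed even if each risk is considered separately. Let $\mathcal X=\{1,\dots,M\}$ with the counting measure $\lambda$ and the model of constant functions. Let $K_0$ be the identity and $K_j$ the restriction to $\{j\}$. Set
$$
b=\log(M+1),\qquad\nu_0=b\lambda,\qquad\nu_j=\nu_0+b\delta_j\quad(1\le j\le M).
$$
For each $j\ge0$, the approximation error for $K_j$ vanishes when $\mu=\nu_j$.

**Proposition 1.** *Every estimator $\hat\mu$ satisfies*
$$
\max_{0\le j\le M}\mathbb E_{\nu_j}\big[H^2(K_j\nu_j,K_j\hat\mu)\big]\ge\frac{\log(M+1)}{200}.
$$

*Proof.* For $j\ge1$ we have $H^2(K_j\nu_0,K_j\nu_j)=d^2$, where $d^2=(\sqrt2-1)^2b/2$. On the event $E=\{H(\nu_0,\hat\mu)<d/2\}$, the triangle inequality gives $H(K_j\nu_j,K_j\hat\mu)>d/2$ for all $j\ge1$.

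Let $N_j$ be the number of points at $j$. Under $\nu_0$, the likelihood ratios $e^{-b}2^{N_j}$ are independent, with mean one and variance $e^b-1=M$. Their average has variance one. The total variation distance between $\mathbb P_{\nu_0}$ and $M^{-1}\sum_{j\ge1}\mathbb P_{\nu_j}$ is thus at most $1/2$, so
$$
\mathbb P_{\nu_0}[E^c]+\frac1M\sum_{j=1}^M\mathbb P_{\nu_j}[E]\ge\frac12 .
$$
One of the risks is therefore at least $d^2/16\ge b/200$. □

Suppose that (1.4) holds for given nonnegative numbers $\Gamma_j$ and all choices of spaces, models and kernels. By Proposition 1, at most $e^{C(1+x)}$ of these numbers are bounded by $x$. Hence $\sum_j e^{-C'(1+\Gamma_j)}\le1$ for some constant $C'$. In this sense our summability condition is necessary, up to constants.

## 3. Construction of the estimator

### 3.1. Estimation on one model

We use a packing version of the metric dimension in [6]. A set is *$\eta$-separated* if its distinct points are at distance at least $\eta$.

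**Definition 1.** A nonempty set $S\subset\mathcal Q_+(\mathcal Y)$ has *dimension at most $D$*, where $D\ge1$, if the following holds for all $\eta>0$ and $x\ge2$. Every $\eta$-separated subset of $S$ has at most $\exp(Dx^2)$ points in any ball of $(\mathcal Q_+(\mathcal Y),H)$ of radius $x\eta$.

**Proposition 2.** *Let $S$ have dimension at most $D$. From a Poisson process on $\mathcal Y$ with arbitrary finite mean measure $\nu$, one can build an estimator $\hat\nu$ with countably many values such that*
$$
\log\mathbb E\exp\big[H^2(\nu,\hat\nu)/24\big]\le C\,[H^2(\nu,S)+D].
$$

*Proof.* Theorem 3 of [6], applied to a single model, gives the following. Suppose that $S'$ has at most $\exp(Dx^2)$ points in each open ball of radius $x\eta$, $x\ge2$, with $D\ge1/2$ and $\eta^2\ge84D/5$. Then $S'$ is countable, and there is a T-estimator $\hat\nu\in S'$ such that, for all $\nu'\in S'$,
$$
\mathbb P[H(\nu',\hat\nu)>y]\le e^{-y^2/6}\qquad\text{for }y\ge4[H(\nu,\nu')\vee\eta].
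$$
Take $\eta^2=17D$ and let $S'$ be a maximal $\eta$-separated subset of $S$. Some $\nu'\in S'$ satisfies $H(\nu,\nu')\le b$, where $b=H(\nu,S)+2\eta$. Integrating the tail gives
$$
\mathbb E\exp[H^2(\nu',\hat\nu)/12]\le e^{4b^2/3}+1 .
$$
We conclude with $H^2(\nu,\hat\nu)\le2b^2+2H^2(\nu',\hat\nu)$. □

### 3.2. The two auxiliary theorems

The first theorem turns a family of guesses for the images $K_i\mu$ into one measure on $\mathcal X$. The guesses may contradict each other, and we do not know which ones are accurate.

**Theorem 2.** *Let $I$ be finite and nonempty, and let $n\ge0$. For $i\in I$, let $K_i$ be a kernel from $\mathcal X$ to $\mathcal Y_i$ and let $\nu_i\in\mathcal Q_+(\mathcal Y_i)$. Assume that $\sum_ie^{-\Delta_i}\le1$. There is a randomized estimator $\tilde\mu\in\mathcal Q_\lambda$, with finitely many values and $\|\tilde\mu\|\le n$, such that, whenever $\|\mu\|\le n$ and $i\in I$,*
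$$
\log\mathbb E\exp\Big[\frac{H^2(K_i\tilde\mu,\nu_i)}4\Big]\le H^2(K_i\mu_s,\nu_i)+\frac{\|K_i\mu^\perp\|}6+\frac{1+\Delta_i}2.\tag{3.1}
$$

The second theorem controls the image of a linear model. It does not follow from the contraction property of kernels, because a contraction may bring many distant parts of a model into one small ball.

**Theorem 3.** *Let $\overline S\subset\mathbb L_2(\lambda)$ be a linear space of dimension $D\ge1$, let $K$ be a kernel, and set $S=\{K\mu_{t^2},\ t\in\overline S\}$. For $\eta>0$ and $x\ge1$, an $\eta$-separated subset of $S$ has at most $(48x)^{8D}$ points in any ball of radius $x\eta$. In particular, $S$ has dimension at most $10D$.*

### 3.3. A general result

**Theorem 4.** *Let $I$ be countable. For $i\in I$, let $K_i$ be a kernel from $\mathcal X$ to $\mathcal Y_i$ and let $S_i\subset\mathcal Q_+(\mathcal Y_i)$ have dimension at most $D_i$. Assume that $\sum_ie^{-\Delta_i}\le1$. There is an estimator $\hat\mu(\boldsymbol X)\in\mathcal Q_\lambda$ such that, for all $\mu$ and $\xi>0$, with probability at least $1-e^{-\xi}$,*
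$$
H^2(K_i\mu,K_i\hat\mu)\le C\,[R_i+\xi]\qquad\text{for all }i\in I,
$$
*where $R_i=\|K_i\mu^\perp\|+H^2(K_i\mu_s,S_i)+D_i+\Delta_i$.*

*Proof.* Write $L_i=H^2(K_i\mu,K_i\hat\mu)$. It suffices to obtain
$$
\mathbb E\exp[L_i/432]\le\exp[CR_i]\qquad\text{for all }i\in I.\tag{3.2}
$$
Indeed, Markov's inequality then bounds the probability that $L_i/432>CR_i+\Delta_i+\xi$ by $e^{-\Delta_i-\xi}$, and we can sum over $i$.

We may assume that we observe two independent processes $\boldsymbol X'$ and $\boldsymbol X''$ with mean measure $\mu$. To see this, split $\boldsymbol X$ in two, estimate $\mu/2$ with the models $S_i/2$, and double the result. By homogeneity, this only changes the constant in the theorem.

*Construction.* For each $i$, move the points of $\boldsymbol X'$ according to $K_i$ and apply Proposition 2 with the model $S_i$. This gives an estimator $\hat\nu_i$. By (1.2), its error $V_i=H^2(K_i\mu,\hat\nu_i)$ satisfies
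$$
\mathbb E\exp[V_i/24]\le\exp[CR_i].\tag{3.3}
$$
Let $n$ be twice the number of points of $\boldsymbol X'$. The set $I_n=\{i:\Delta_i\le n\}$ is finite. If it is empty, put $\hat\mu=0$. Otherwise, let $\hat\mu$ be the estimator of Theorem 2 based on $\boldsymbol X''$, the bound $n$ and the guesses $(\hat\nu_i)_{i\in I_n}$. These inputs $n$ and $(\hat\nu_i)_{i\in I_n}$ take countably many values, so the construction is measurable. In all cases $\|\hat\mu\|\le n$, and hence $L_i\le(\|\mu\|+n)/2$.

*Risk.* Fix $i$. We distinguish three events, all determined by $\boldsymbol X'$.

If $n<\|\mu\|$, then $L_i\le\|\mu\|$. By Chernoff's bound, this event has probability at most $e^{-\|\mu\|/8}$. It contributes at most one to the expectation in (3.2).

If $n\ge\|\mu\|$ and $i\notin I_n$, then $L_i\le n<\Delta_i$. This event contributes at most $e^{\Delta_i}$.

If $n\ge\|\mu\|$ and $i\in I_n$, Theorem 2 applies conditionally on the first stage. Write $\mathbb E''$ for this conditional expectation. Since
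$$
L_i\le2V_i+2H^2(K_i\hat\mu,\hat\nu_i),\qquad H^2(K_i\mu_s,\hat\nu_i)\le2V_i+\|K_i\mu^\perp\|,
$$
we get
$$
\log\mathbb E''\exp[L_i/8]\le\tfrac94V_i+\tfrac76\|K_i\mu^\perp\|+\tfrac12(1+\Delta_i).
$$
Jensen's inequality for the power $1/54$ gives $\mathbb E''\exp[L_i/432]\le\exp[V_i/24+R_i]$. Using (3.3) and adding the three contributions proves (3.2), because $R_i\ge1$.

*Removing the randomization.* The estimator has countably many values, and its mass is bounded by a multiple of the number of observed points. Its conditional law given the observations does not depend on $\mu$. We may thus replace it by its conditional mean, which belongs to $\mathcal Q_\lambda$. By convexity of $H^2$, this preserves (3.2). □

*Proof of Theorem 1.* Apply Theorem 4 with $I=\mathcal J\times\mathcal M$. To the pair $(j,m)$, attach the kernel $K_j$, the model $\{K_j\mu_{t^2},\ t\in\overline S_m\}$ and the weight $\Gamma_j+\Delta_m$. By Theorem 3, this model has dimension at most $10D_m$. □

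## 4. Applications

Several families of models or kernels can be merged by adding the logarithm of their number to the weights. On a cube, the three results below can therefore be obtained for the same estimator, together with (1.3).

### 4.1. An oracle inequality on every box

Let $\mathcal X=[0,1)^p$ with the Lebesgue measure, and take any models and weights as in Theorem 1. A *box* is a product of intervals. A *slab of level $l$* is obtained by restricting one coordinate to a dyadic interval of length $2^{-l}$.

Let $l(\mu)$ be the smallest integer $l\ge1$ such that all slabs of level $l$ have $\mu$-measure at most $l$. It is always finite. If $\mu=\mu_s$ and $s\in\mathbb L_2$, the Cauchy–Schwarz inequality gives $l(\mu)\le C\log(2+\|s\|_2)$.

**Corollary 1.** *There is an estimator such that, for every $\mu$ and $\xi>0$, with probability at least $1-e^{-\xi}$,*
$$
H^2(\mu,\hat\mu)\le C[\mathcal R(\mathcal X)+\xi]
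$$
*and*
$$
H_A^2(\mu,\hat\mu)\le C(p)[\mathcal R(A)+l(\mu)+\xi]\qquad\text{for every box }A.
$$

*Proof.* Give the identity weight one. For each $l\ge1$, give weight $(2p+1)l$ to each box $\prod_k[a_k,b_k)$ with endpoints in $2^{-l}\mathbb Z$. There are at most $4^{pl}$ such boxes, so the summability condition holds. The first bound is then (1.5).

Let $l=l(\mu)$. Any box $A$ contains a box $A'$ of this grid, possibly empty, such that $A\setminus A'$ is covered by at most $2p$ slabs of level $l$. We have $\mathcal R(A')\le\mathcal R(A)$. For each such slab $B$, the choice $t=0$ gives $\mathcal R(B)\le l+\mathcal R(A)$. Since $A\mapsto H_A^2(\mu,\hat\mu)$ is a measure, it remains to add the bounds (1.5) for $A'$ and these slabs. □

### 4.2. Compatible estimation of all marginals

On the same cube, let $\mu=\mu_s$. For $J\subset\{1,\dots,p\}$, let $K_J$ be the projection on the coordinates in $J$, and let $s_J$ be the intensity of $K_J\mu$.

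**Corollary 2.** *There is an estimator such that the following holds with probability at least $1-e^{-\xi}$. For every $J$ of cardinality $d\ge1$, and all $\alpha>0$ and $R\ge1$ such that $\sqrt{s_J}$ has $\alpha$-Hölder norm at most $R$,*
$$
H^2(K_J\mu,K_J\hat\mu)\le C(\alpha,d)R^{2d/(2\alpha+d)}+C[d\log(2p)+\xi].
$$

*Proof.* Take $\Gamma_J=d\log(2p)$. For $m=(J,r,N)$, with integers $r\ge0$ and $N\ge1$, let $\overline S_m$ consist of the piecewise polynomials in the coordinates of $J$, of degree at most $r$ in each variable, on the regular grid of mesh $1/N$. Then $D_m=[(r+1)N]^d$. With $\Delta_m=\Gamma_J+r+N$, both summability conditions hold.

For $t\in\overline S_m$, the intensity of $K_J\mu_{t^2}$ is $t^2$. With $r=\lfloor\alpha\rfloor$, Taylor's formula bounds the approximation term in (1.4) by $C(\alpha,d)R^2N^{-2\alpha}$. Choose $N=\lceil R^{2/(2\alpha+d)}\rceil$. □

If $s=ns_1$ for a fixed density $s_1$, then $R$ is of order $\sqrt n$. Dividing by $n$ gives the usual rate $n^{-2\alpha/(2\alpha+d)}$. Each marginal is thus estimated according to its own smoothness and dimension, and all these estimates are the marginals of one nonnegative intensity. No regularity of $s$ itself is required.

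### 4.3. Linear functionals

A measurable function $f_j:\mathcal X\to[0,1]$ is a kernel to a one-point space. Include among the models, with a bounded weight, the line spanned by a positive function of $\mathbb L_2(\lambda)$. The approximation error for each $f_j$ is then zero. When $\mu=\mu_s$, (1.4) gives, with probability at least $1-e^{-\xi}$ and for all $j$,
$$
|\hat\mu(f_j)-\mu(f_j)|\le C\Big[\sqrt{\mu(f_j)\,v_j}+v_j\Big],\qquad v_j=1+\Gamma_j+\xi .
$$
The plug-in estimators therefore satisfy a Bernstein-type inequality with no bias term, whatever the quality of the other models.

## 5. Aggregation across kernels

This section proves Theorem 2. Set
$$
\mathcal P=\{\rho\in\mathcal Q_\lambda:\|\rho\|\le n\},\qquad B=1+n+\max_i\|\nu_i\| .
$$

### 5.1. One round

For $\rho\in\mathcal P$ and measurable $h:\mathcal Y_i\to[1/2,2]$, define
$$
\ell_i(\rho,h)=(K_i\rho)(1-h)+\nu_i(1-1/h),\qquad F_i(\rho)=\sup_h\ell_i(\rho,h).
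$$
The function $F_i$ is convex, and
$$
H^2(K_i\rho,\nu_i)\le F_i(\rho)\le B.\tag{5.1}
$$
The upper bound is immediate. For the lower bound, let $p$ and $q$ be densities of $K_i\rho$ and $\nu_i$. Take for $h$ the ratio $\sqrt{q/p}$ clipped to $[1/2,2]$, with $0/0=1$. Where there is no clipping, the integrand $p(1-h)+q(1-1/h)$ equals $(\sqrt p-\sqrt q)^2$. Where $p>4q$, it equals $p/2-q$, which is at least $(\sqrt p-\sqrt q)^2/2$. The case $q>4p$ is symmetric.

An *action* consists of a measure $\rho\in\mathcal P$, measurable functions $h_i:\mathcal Y_i\to[1/2,2]$ for $i\in I$, and a $\lambda$-null set $Z$. To an action we associate
$$
f_i=\mathbf 1_{Z^c}\,K_i(1-h_i),\qquad c_i=\nu_i(1-1/h_i),\qquad z_i(\mu)=F_i(\rho)-\mu(f_i)-c_i .
$$
Note that $-1\le f_i\le1/2$, and that $|z_i(\mu)|\le2B$ when $\|\mu\|\le n$.

**Lemma 1.** *One can assign an action to each probability vector $w$ on $I$, by a Borel rule with finitely many values, so that*
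$$
\sum_iw_iz_i(\mu)\le1\qquad\text{for all }\mu\in\mathcal Q_+(\mathcal X)\text{ with }\|\mu\|\le n.\tag{5.2}
$$

*Proof.* Let $\lambda_0$ be a finite measure equivalent to $\lambda$. The measure $\kappa_i=K_i\lambda_0+\nu_i$ dominates $\nu_i$ and every $K_i\rho$ with $\rho\in\mathcal P$. The set
$$
\mathcal H=\prod_{i\in I}\{h\in\mathbb L_2(\kappa_i):1/2\le h\le2\}
$$
is convex and weakly compact.

Fix $w$ and consider $\sum_iw_i\ell_i(\rho,h_i)$. This function is affine and norm continuous in $\rho$. On $\mathcal H$ it is concave and, by bounded convergence, norm continuous. It is therefore weakly upper semicontinuous there. Sion's minimax theorem [17] provides $(h_i)\in\mathcal H$ such that
$$
\inf_{\rho\in\mathcal P}\sum_iw_i\ell_i(\rho,h_i)=\inf_{\rho\in\mathcal P}\sum_iw_iF_i(\rho)=:v .
$$
Choose versions of the $h_i$ with values in $[1/2,2]$ everywhere, and set
$$
g=\sum_iw_iK_i(1-h_i),\qquad a=\min\{0,\operatorname{ess\,inf}_\lambda g\},\qquad Z=\{g<a\}.
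$$
Then $\lambda(Z)=0$ and $v=na+\sum_iw_ic_i$. Moreover, $\sum_iw_if_i=g\mathbf 1_{Z^c}\ge a$ everywhere. Hence, for every $\mu$ of mass at most $n$, dominated by $\lambda$ or not,
$$
\sum_iw_i[\mu(f_i)+c_i]\ge v .
$$
Choosing $\rho$ with $\sum_iw_iF_i(\rho)\le v+1/2$ gives (5.2) with $1/2$ in place of one.

Carry out this construction at the points of a finite $\ell_1$-net of the simplex with radius $1/(4B)$. Assign to any $w$ the action of the first nearest point of the net. Since $|z_i(\mu)|\le2B$, this costs at most another $1/2$. □

The next lemma relates any action to the accuracy of the guesses. Let
$$
\varphi(u)=\frac1{1-u/2}-1=\frac u{2-u}.
$$

**Lemma 2.** *For every action, every $\mu$ and every $i$,*
$$
\mu(\varphi(f_i))+c_i/2\le G_i,\qquad\text{where }G_i=2H^2(K_i\mu_s,\nu_i)+\|K_i\mu^\perp\|/3 .
$$

*Proof.* Put $y=2h_i/(1+h_i)$. Then
$$
\varphi(1-h_i)=1-y\le1/3,\qquad c_i/2=\nu_i(1-1/y).
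$$
The function $\varphi$ is convex on $[-1,1/2]$ and vanishes at zero, so Jensen's inequality applies to the sub-probabilities $K_i(x,\cdot)$. It gives $\varphi(f_i)\le K_i(1-y)$ outside $Z$. Since $f_i=0$ on $Z$, we also have $\varphi(f_i)\le(K_i1)/3$ everywhere. Integrating the first inequality against $\mu_s$ and the second against $\mu^\perp$, we get
$$
\mu(\varphi(f_i))+c_i/2\le(K_i\mu_s)(1-y)+\nu_i(1-1/y)+\|K_i\mu^\perp\|/3 .
$$
Finally, $p(1-y)+q(1-1/y)\le(\sqrt p-\sqrt q)^2$ for all $p,q\ge0$ and $y>0$. □

### 5.2. Proof of Theorem 2

Let $T=\lceil2B^2\rceil$. Split $\boldsymbol X$ into independent processes $\boldsymbol X_1,\dots,\boldsymbol X_T$ with mean measure $\mu/T$, and start from $W_{i,0}=e^{-\Delta_i}$.

At round $k$, let $w$ be the probability vector proportional to $(W_{i,k-1})_{i\in I}$. Take the action assigned to $w$ by Lemma 1, and denote the associated quantities by $\rho_k$, $f_{i,k}$, $c_{i,k}$ and $z_{i,k}$. Then set
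$$
U_{i,k}=e^{-c_{i,k}/(2T)}\prod_{x\in\boldsymbol X_k}\Big(1-\frac{f_{i,k}(x)}2\Big),\qquad W_{i,k}=W_{i,k-1}\,U_{i,k}\,e^{F_i(\rho_k)/(2T)} .
$$
All these numbers are positive and observable. The estimator is
$$
\tilde\mu=\frac1T\sum_{k=1}^T\rho_k .
$$
It belongs to $\mathcal P$ and takes finitely many values.

Assume that $\|\mu\|\le n$, and write $\mathbb E_{k-1}$ for the expectation given the first $k-1$ processes. By (1.1), (5.2) and the inequality $e^u\le1+u+u^2$ for $|u|\le1$,
$$
\frac{\mathbb E_{k-1}\big[\sum_iW_{i,k}\big]}{\sum_iW_{i,k-1}}=\sum_iw_i\exp\Big[\frac{z_{i,k}(\mu)}{2T}\Big]\le1+\frac1{2T}+\frac{B^2}{T^2}\le1+\frac1T .
$$
By (1.1) and Lemma 2,
$$
\mathbb E_{k-1}\big[U_{i,k}^{-1}\big]=\exp\Big[\frac{\mu(\varphi(f_{i,k}))+c_{i,k}/2}T\Big]\le e^{G_i/T}.
$$
Iterating these two bounds gives
$$
\mathbb E[W_{i,T}]\le e,\qquad\mathbb E\Big[\prod_{k=1}^TU_{i,k}^{-1}\Big]\le e^{G_i}.\tag{5.3}
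$$
On the other hand, (5.1) and the convexity of $F_i$ imply
$$
\exp\Big[\frac{H^2(K_i\tilde\mu,\nu_i)}2\Big]\le\exp\Big[\frac1{2T}\sum_{k=1}^TF_i(\rho_k)\Big]=e^{\Delta_i}\,W_{i,T}\prod_{k=1}^TU_{i,k}^{-1}.
$$
Take square roots, and apply the Cauchy–Schwarz inequality with (5.3). This yields
$$
\mathbb E\exp[H^2(K_i\tilde\mu,\nu_i)/4]\le\exp[(\Delta_i+1+G_i)/2],
$$
which is (3.1). □

## 6. The image of a linear model

To prove Theorem 3, we separate the points of a Hellinger ball by random hyperplanes. These hyperplanes are affine in the measures themselves, so their equations are quadratic in $t$, whatever the kernel.

### 6.1. Random separation in a Hellinger ball

For $q\ge0$, let $\psi_q(z)=\sqrt{q^2+z^2}-q$. This function of $z$ is even and convex, and vanishes at zero.

**Lemma 3.** *Let $p,p',q\ge0$, $\delta=|\sqrt p-\sqrt q|$ and $\delta'=|\sqrt{p'}-\sqrt q|$. Then*
$$
\psi_q(p-q)\le\tfrac52\delta^2,\qquad\big(\sqrt p-\sqrt{p'}\big)^4\le3(\delta+\delta')^2\,\psi_q(p-p').
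$$

*Proof.* We have $(p-q)^2\le\delta^2(\delta+2\sqrt q)^2\le5\delta^2(\delta^2+q)$. Hence $q^2+(p-q)^2\le(q+5\delta^2/2)^2$, which is the first inequality.

For the second, set $a=|\sqrt p-\sqrt{p'}|$, $b=\delta+\delta'$ and $m=\sqrt p+\sqrt{p'}$. We may assume $a>0$. Then $a\le b$, $a\le m$, $|p-p'|=am$ and $2\sqrt q\le m+b$. Since $\psi_q(z)\ge z^2/(2q+|z|)$,
$$
\psi_q(p-p')\ge\frac{a^2}{(1+b/m)^2/2+a/m}\ge\frac{a^2}{(1+b/a)^2/2+1}\ge\frac{a^4}{3b^2}.\qquad\square
$$

In the next lemma, square roots of vectors are taken coordinatewise and $|\cdot|$ is the Euclidean norm.

**Lemma 4.** *Let $q\in[0,\infty)^L$ and $x\ge1$. There is a random affine function $\Phi$ on $\mathbb R^L$, almost surely nonzero at any given point, such that*
$$
\mathbb P[\Phi(p)\Phi(p')<0]\ge(16x)^{-4}
$$
*for all $p,p'\in[0,\infty)^L$ satisfying*
$$
|\sqrt p-\sqrt q|\le1,\qquad|\sqrt{p'}-\sqrt q|\le1,\qquad|\sqrt p-\sqrt{p'}|\ge1/(2x).
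$$

*Proof.* Let $\tau_l$ be the first time at which a standard Brownian motion with drift $q_l$ reaches one. Its Laplace transform is $\mathbb E[e^{-v\tau_l}]=\exp\big(q_l-\sqrt{q_l^2+2v}\big)$. Multiplying $\sqrt{\tau_l}$ by an independent standard normal variable gives a variable $Z_l$ with characteristic function $e^{-\psi_{q_l}}$. Take $Z_1,\dots,Z_L$ independent. For $z\in\mathbb R^L$,
$$
\mathbb E\big[e^{iu\langle Z,z\rangle}\big]=e^{-\Psi(uz)},\qquad\Psi(z)=\sum_l\psi_{q_l}(z_l).
$$
By convexity, $\Psi(uz)\le|u|\Psi(z)$ for $|u|\le1$, and the reverse inequality holds for $|u|\ge1$. Lemma 3 and the Cauchy–Schwarz inequality give
$$
\Psi(p-q)\le\frac52,\qquad\Psi(p-p')\ge\frac{|\sqrt p-\sqrt{p'}|^4}{12}\ge\kappa,\qquad\text{where }\kappa=\frac1{192x^4}.
$$

Set $Y=\langle Z,p-q\rangle$ and $Y'=\langle Z,p'-q\rangle$. The truncation inequality for characteristic functions yields
$$
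\mathbb P[|Y|>20]\le10\int_{-1/10}^{1/10}\big(1-e^{-\Psi(u(p-q))}\big)\,du\le10\int_{-1/10}^{1/10}\frac52|u|\,du=\frac14 .
$$
By Fourier inversion, $Y-Y'$ has a density bounded by
$$
\frac1\pi\Big(1+\int_1^\infty e^{-\kappa u}\,du\Big)\le\frac1{2\kappa}.
$$
Hence $\mathbb P[|Y-Y'|\le\kappa/4]\le1/4$. With probability at least $1/2$, we thus have both $|Y|\le20$ and $|Y-Y'|>\kappa/4$.

Let $U$ be uniform on $[-21,21]$ and independent of $Z$, and put $\Phi(z)=\langle Z,z-q\rangle-U$. The probability that $U$ lies strictly between $Y$ and $Y'$ is at least
$$
\frac12\cdot\frac{\kappa/4}{42}=\frac1{64512\,x^4}\ge(16x)^{-4}.\qquad\square
$$

### 6.2. Proof of Theorem 3

Let $\nu_1,\dots,\nu_M\in S$ be $\eta$-separated and within distance $x\eta$ of a finite positive measure $\nu_0$. Put $u=(\log M)/D$. We may assume $u\ge1$, since the bound is clear otherwise.

Choose a finite measurable partition $A_1,\dots,A_L$ of the target space on which the mutual distances of $\nu_1,\dots,\nu_M$ remain at least $\eta/2$. Define
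$$
p(\nu)=\frac{(\nu(A_1),\dots,\nu(A_L))}{2x^2\eta^2},\qquad q=p(\nu_0).
$$
Passing to a partition does not increase the distances to $\nu_0$. Every pair among $p(\nu_1),\dots,p(\nu_M)$ therefore satisfies the assumptions of Lemma 4.

Take $r=\lceil2(16x)^4\log M\rceil$ independent copies $\Phi_1,\dots,\Phi_r$ of $\Phi$. The probability that some pair is separated by none of them is at most
$$
\binom M2\exp[-r(16x)^{-4}]<1 .
$$
There is thus a realization for which the $M$ points have distinct sign vectors, all with nonzero entries.

Identify $\overline S$ with $\mathbb R^D$. Since $(K\mu_{t^2})(A_l)=\int t^2\,K\mathbf 1_{A_l}\,d\lambda$, each function $t\mapsto\Phi_k(p(K\mu_{t^2}))$ is a polynomial of degree at most two. Warren's theorem [19] states that $r\ge D$ real polynomials of degree at most $d$ in $D$ variables realize at most $(4edr/D)^D$ sign vectors with nonzero entries. Here $D\le r\le3(16x)^4\log M$, so
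$$
e^u\le\frac{8er}D\le24e\,(16x)^4\,u\le(48x)^4e^{u/2}.
$$
This proves $M\le(48x)^{8D}$. The last assertion of the theorem follows from $8\log(48x)\le10x^2$ for $x\ge2$. □

## References

[1] Aamand, A., Aliakbarpour, M., Chen, J. Y., Silwal, S., Stevens, R. and Zou, L.-Y. (2026). A good way to find good hypotheses. arXiv:2612.03066.

[2] Baraud, Y. (2011). Estimator selection with respect to Hellinger-type risks. *Probab. Theory Related Fields* **151** 353–401.

[3] Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. *Invent. Math.* **207** 425–517.

[4] Baraud, Y. and Romon, G. (2026). Statistical inference via T-posterior randomised estimators. arXiv:2605.03674.

[5] Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.* **31** 1033–1053.

[6] Birgé, L. (2007). Model selection for Poisson processes. In *Asymptotics: Particles, Processes and Inverse Problems*. IMS Lecture Notes Monogr. Ser. **55** 32–64.

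[7] Bousquet, O., Kane, D. and Moran, S. (2019). The optimal approximation factor in density estimation. In *Conference on Learning Theory* 318–341.

[8] Bretagnolle, J. and Dacunha-Castelle, D. (1969). Application de l'étude de certaines formes linéaires aléatoires au plongement d'espaces de Banach dans des espaces $L^p$. *Ann. Sci. École Norm. Sup.* **2** 437–480.

[9] Cai, T. T., Low, M. G. and Zhao, L. H. (2007). Trade-offs between global and local risks in nonparametric function estimation. *Bernoulli* **13** 1–19.

[10] Compton, S., Lugosi, G., Mourtada, J., Qian, J. and Zhivotovskiy, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.

[11] Dudley, R. M. (1978). Central limit theorems for empirical measures. *Ann. Probab.* **6** 899–929.

[12] Kale, S., Shaeiri, A. and Talwar, K. (2026). Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003.

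[13] Lee, D., Noarov, G., Pai, M. and Roth, A. (2022). Online minimax multiobjective optimization: multicalibeating and other applications. In *Advances in Neural Information Processing Systems* **35**.

[14] Lepski, O. V., Mammen, E. and Spokoiny, V. G. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.* **25** 929–947.

[15] Reynaud-Bouret, P. (2003). Adaptive estimation of the intensity of inhomogeneous Poisson processes via concentration inequalities. *Probab. Theory Related Fields* **126** 103–153.

[16] Sart, M. (2015). Model selection for Poisson processes with covariates. *ESAIM Probab. Stat.* **19** 204–235.

[17] Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* **8** 171–176.

[18] Tosh, C. and Hsu, D. (2022). Simple and near-optimal algorithms for hidden stratification and multi-group learning. In *International Conference on Machine Learning*.

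[19] Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* **133** 167–178.
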